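\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode}
\usepackage[margin=2.5cm]{geometry}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{defn}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\CUT}{\mathrm{CUT}}
\newcommand{\SCREEN}{\mathrm{SCREEN}}
\DeclareMathOperator*{\argmin}{argmin}

\title{The Scenario Complexity of Convex Multi-stage Stochastic Optimization with Heavy-Tailed Dual Multipliers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how many conditional samples are needed to find an $\epsilon$-optimal first-stage decision of a convex $T$-stage stochastic program whose dual multipliers may have infinite variance. The horizon $T$ is fixed, the costs are nonnegative, the decision sets have bounded Euclidean diameter and arbitrary dimension, and each stage is feasible for every incoming decision. At stage $t$, the multipliers have a bounded conditional moment of order $p_t\in(0,2]$, and the optimal values have one of order $q_t\ge p_t$, with $1<q_t\le\infty$. Put $\kappa_t=(2/p_t-1)/(1-1/q_t)$. We prove that every method needs $\Omega(\epsilon^{-a})$ samples, where $a=\max_{2\le t\le T}\{2(t-1)+\kappa_t\}$. A variant of the dynamic stochastic approximation method of Lan and Zhou, using exact single-stage solves, attains this bound up to a constant factor if the maximizer is unique, and up to logarithms otherwise. On scenario trees with uniform branching, the optimal exponent is instead $2(T-1)+\sum_t\kappa_t$. Uniform trees therefore pay for heavy tails at every stage, while an optimal method pays at most once.
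\end{abstract}

\section{Introduction}\label{sec:intro}

In multi-stage stochastic optimization, the effect of a decision on later periods is measured by the dual multipliers of the constraints that link the periods. These multipliers can be very large in rare scenarios, for example when a random capacity is nearly exhausted. This paper studies what such scenarios cost a sampling method. We consider the problem
\begin{equation}\label{eq:prob}
f^*:=\min\left\{f(x):=h^1(x,c^1)+v^2(x,\xi^{[1]}):\ A^1x-b^1\in K^1,\ x\in X^1\right\},
\end{equation}
where $v^{T+1}\equiv0$ and, for $t=2,\ldots,T$,
\begin{equation}\label{eq:value}
\begin{aligned}
V^t(u,\xi^{[t]})&:=\inf\left\{h^t(x,c^t)+v^{t+1}(x,\xi^{[t]}):\ A^tx-b^t-B^tu\in K^t,\ x\in X^t\right\},\\
v^t(u,\xi^{[t-1]})&:=\E\left[V^t(u,\xi^{[t]})\,\middle|\,\xi^{[t-1]}\right].
\end{aligned}
\end{equation}
The functions $h^t(\cdot,c^t)$ are convex, the $K^t$ are closed convex cones, and the $X^t\subset\mathbb R^{n_t}$ are compact convex sets. The vector $\xi^1=(A^1,b^1,c^1)$ is known. The vectors $\xi^t=(A^t,b^t,B^t,c^t)$ are random and may depend on the history $\xi^{[t-1]}=(\xi^1,\ldots,\xi^{t-1})$.

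The classical approach to \eqref{eq:prob} is sample average approximation (SAA) on a tree in which all nodes of a stage have the same number of children. We call such a tree \emph{uniform}. Under light-tail assumptions, Shapiro and Nemirovski \cite{SN05} and Shapiro \cite{Sha06} bound the required number of scenarios by roughly $\epsilon^{-2(T-1)}$, with factors that depend on the dimension. Reaiche \cite{Rea16} gave a comparable lower bound for SAA. That bound does not apply to other methods.

Lan and Zhou \cite{LZ} introduced dynamic stochastic approximation (DSA), which computes approximate subgradients of the value functions recursively. DSA uses $\cO(\epsilon^{-2(T-1)})$ scenarios in any dimension, but its guarantee depends strongly on the multipliers. The last stage needs a second moment. A node of an intermediate stage, with optimal multiplier $y_*$ and initial guess $y_0$, is given at least of order $\|A\|^2\|y_*-y_0\|^4/\epsilon^2$ children \cite[Lemma 11]{LZ}. Thus the size of $y_*$ must be known, and the expected size of the tree involves its fourth moment. In their conclusion, Lan and Zhou ask whether such quantities can be estimated during the run, and whether the dependence on them can be improved.

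Later work does not settle these questions. The policy-space mirror descent of Zhang and Jaillet \cite{ZJ} assumes bounded gradients. The multilevel estimators of \c{S}en, Hu and Kuhn \cite{SHK} treat a different model, a nest of conditional expectations and given Lipschitz or smooth maps. Heavy tails are well understood for static problems: if the stochastic subgradients have a bounded moment of order $p\in(1,2]$, the optimal number of oracle calls is of order $\epsilon^{-p/(p-1)}$ \cite{NY83,Vur22}. Applying this estimate at every stage suggests the exponent $(T-1)p/(p-1)$.

We show that this exponent is correct for uniform trees, and too large for general methods when $T\ge3$ and $p<2$. Section~\ref{sec:assump} states our assumptions: fixed $T$, nonnegative costs, bounded diameters, feasibility for every incoming decision, and bounded conditional moments of orders $p_t$ for the multipliers and $q_t$ for the values. If these orders are the same at all stages, the optimal dimension-free exponents of $1/\epsilon$ are as follows.
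\begin{center}
\begin{tabular}{|l|c|c|}
\hline
Moments & All methods & Uniform trees\\
\hline
$1<p=q\le2$ & $2(T-2)+p/(p-1)$ & $(T-1)\,p/(p-1)$\\
$0<p\le2$, bounded values & $2(T-2)+1+2/p$ & $(T-1)(1+2/p)$\\
\hline
\end{tabular}
\end{center}
The general result also shows how far the fourth moment in DSA can be relaxed. Consider three stages, bounded values, and a second moment at the last stage. The rate $\cO(\epsilon^{-4})$ remains attainable if the second-stage multipliers have a bounded moment of any order above $2/3$, and it is unattainable for every order below $2/3$.

Two difficulties have to be overcome. First, the lower bound must exclude methods that combine partial information from many incompletely explored nodes. We distribute the relevant information about a node among its children so that a small fraction of them reveals nothing. Second, an optimal method must give \emph{less} work to nodes with large multipliers, which reverses the rule used by DSA. It must also recognize these nodes, although their multipliers depend on the unobserved future. We do this by comparing coarse solutions of truncated subproblems. To our knowledge, neither the lower nor the upper bounds were previously known for heavy-tailed problems with $T\ge3$.

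Section~\ref{sec:lower} defines the problem class and proves the lower bound. Section~\ref{sec:upper} presents and analyzes the matching method. Section~\ref{sec:uniform} treats uniform trees, and Section~\ref{sec:concl} discusses what remains open.

\subsection{Notation and terminology}

All vector norms are Euclidean. For a convex function $V$ on a convex set $X$, we write $g\in\partial_\epsilon V(u)$ if
\[
V(z)\ge V(u)+\langle g,z-u\rangle-\epsilon\qquad\forall z\in X,
\]
and we put $\partial V=\partial_0V$.

A \emph{method} knows $\xi^1$, the sets $X^t$, the cones $K^t$ and the functions $h^t$. At each step it chooses a history $\xi^{[t-1]}$ that it has already generated, and receives a fresh sample of $\xi^t$ conditional on that history. It may be adaptive and randomized, and its computations are unrestricted. Its output $\bar x$ is an \emph{$\epsilon$-solution} if $\bar x$ is feasible for \eqref{eq:prob} and $\E f(\bar x)-f^*\le\epsilon$. Constants in $\cO$, $\Omega$ and $\Theta$ depend only on $T$ and the orders of the moments. All problem data are assumed measurable.

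\section{Lower bounds for problems with heavy-tailed multipliers}\label{sec:lower}

In this section we define the problem class and construct linear programs in it that are hard for every method.

\subsection{Value functions and moment conditions}\label{sec:assump}

We measure the multipliers of stage $t$ by
\[
L^t(u,\xi^{[t]}):=\inf\{\|g\|:\ g\in\partial V^t(u,\xi^{[t]})\},\qquad\inf\emptyset=\infty,
\]
where the subdifferential is taken with respect to $u\in X^{t-1}$. If strong duality holds and $y_*^t$ is an optimal multiplier, then $(B^t)^\top y_*^t$ is such a subgradient. Hence $L^t\le\|B^t\|\,\|y^t_*\|$.

Fix $T\ge2$ and numbers $q_t\in(1,\infty]$ and $0<p_t\le\min\{2,q_t\}$ for $t=2,\ldots,T$. We consider all problems, in all dimensions, that satisfy the following assumptions.
\begin{description}
\item[(A1)] Each $X^t$ has diameter at most $1$, and each $h^t(\cdot,c^t)$ is convex, continuous and nonnegative on $X^t$. The first stage is feasible. Stage $t\ge2$ is feasible for every $u\in X^{t-1}$ and every realization of $\xi^t$.
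\item[(A2)] For every $t\ge2$, every history $\xi^{[t-1]}$ and every $u\in X^{t-1}$,
\[
\E\left[L^t(u,\xi^{[t]})^{p_t}\,\middle|\,\xi^{[t-1]}\right]\le1
\quad\text{and}\quad
\E\left[V^t(u,\xi^{[t]})^{q_t}\,\middle|\,\xi^{[t-1]}\right]\le1.
\]
For $q_t=\infty$, the second condition means $V^t\le1$.
\end{description}
These assumptions imply $0\le v^t\le1$. Other finite bounds on the diameters and moments reduce to these by rescaling the variables and costs, which multiplies $\epsilon$ by a constant.

Let $\cN(\epsilon)$ be the infimum of the worst-case expected number of samples, over all methods that find an $\epsilon$-solution of every problem in this class. We write
\begin{equation}\label{eq:exps}
\omega_t:=\frac1{1-1/q_t},\qquad s_t:=\frac2{p_t}-1,\qquad\kappa_t:=\omega_ts_t,\qquad
a:=\max_{2\le t\le T}\{2(t-1)+\kappa_t\}.
\end{equation}
Note that $0\le s_t\le\kappa_t$.

\subsection{The hard instances}\label{sec:instances}

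We use Massey's construction of secret sharing from linear codes \cite{Mas93}, with a random code as in Chen et al.\ \cite{CCGHV}. The following form of it is standard, and we include the short proof.

\begin{lem}\label{lem:code}
For every integer $d\ge100$ there is a binary linear code $\cC_d$, with words $(w_0,w_1,\ldots,w_d)$, that has the following properties.
\begin{description}
\item[a)] Every word with $w_0=1$ has at least $d/10$ ones among $w_1,\ldots,w_d$.
\item[b)] For every $I\subset\{1,\ldots,d\}$ with $|I|<d/10$, some word has $w_0=1$ and $w_I=0$.
\end{description}
Consequently, if $|I|<d/10$ and $w$ is uniform among the words with $w_0=\sigma$, the law of $w_I$ does not depend on $\sigma$.
\end{lem}

\begin{proof}
Let $k=\lfloor d/2\rfloor$, let $P\in\mathbb F_2^{k\times d}$ be uniformly random, and define the code by $P(w_1,\ldots,w_d)^\top=w_0e_1$. By the entropy bound, at most $2^{0.47d}$ vectors in $\mathbb F_2^d$ have weight below $d/10$. Each of them is mapped to $e_1$ with probability at most $2^{-k}$. So a) fails with probability at most $2^{1/2-0.03d}$.

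If b) fails for $I$, then $e_1$ is not in the span of the columns outside $I$. There is then a vector $y\ne0$ such that $y^\top P$ is supported in $I$. For fixed $y\ne0$ the vector $y^\top P$ is uniform, so b) fails with probability at most $2^k2^{0.47d-d}\le2^{-0.03d}$. The two failure probabilities sum to less than $1$.

Finally, adding the word in b) is a bijection between $\{w_0=0\}$ and $\{w_0=1\}$ that preserves $w_I$.
\end{proof}

The instances have one heavy-tailed stage $r\in\{2,\ldots,T\}$, at which a cost occurs only with a small probability $\beta$. Rare events of this kind are the usual device in static heavy-tail lower bounds \cite{NY83,Vur22}. Fix a number $D\ge100$ and an integer $Q\ge1$, and suppose that
\begin{equation}\label{eq:eta}
\eta:=12\cdot10^{r-2}\sqrt D\,\epsilon\le1.
\end{equation}
Define
\begin{equation}\label{eq:params}
\beta:=\eta^{\omega_r},\qquad
\gamma:=\frac{\beta^{-1/q_r}}{3\sqrt D},\qquad
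d_t:=\begin{cases}\lceil D\eta^{-2}\rceil,&2\le t<r,\\ \lceil D\beta\eta^{-2-\kappa_r}\rceil,&t=r,\end{cases}\qquad
\rho_t:=\frac1{2\sqrt{d_t}}.
\end{equation}
Since $\beta\eta^{-2-\kappa_r}=\beta^{2/q_r-2/p_r}\ge1$, every $d_t$ is at least $D$, and rounding up at most doubles it. It follows that
\begin{equation}\label{eq:scales}
\beta\gamma=\frac{\eta}{3\sqrt D}=4\cdot10^{r-2}\epsilon,\qquad
\frac{\gamma}{\rho_r}\le\beta^{-1/p_r},\qquad
\frac{\beta\gamma}{\rho_t}\le1\quad(2\le t<r).
\end{equation}

\emph{The hidden tree.} The root is the only node of stage $1$. For $2\le t\le r$, a node of stage $t-1$ has one child for each \emph{index} $i\in\{1,\ldots,d_t\}$ and each \emph{label} $l\in\{1,\ldots,Q\}$. Labels are needed only in Section~\ref{sec:uniform}. We assign words and bits from the root downward:
\begin{itemize}
\item The root receives a uniform word in $\{0,1\}^{d_2}$.
\item A child with index $i$ of a node with word $w$ receives the bit $w_i$.
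\item A node of stage $2\le t<r$ with bit $\sigma$ receives a word drawn independently and uniformly from $\{w\in\cC_{d_{t+1}}:w_0=\sigma\}$.
\end{itemize}
Each outcome of this assignment defines one instance.

\emph{The stochastic program.} The data process moves from a node to a uniformly chosen child. At stage $r$ it also draws an independent flag $\theta\in\{0,1\}$ with $\Prob(\theta=1)=\beta$. The decision sets are
\begin{align*}
X^1&=[0,\rho_2]^{d_2},\\
X^t&=\{(\rho_t\pi_0,\rho_{t+1}\pi_1,\ldots,\rho_{t+1}\pi_{d_{t+1}}):\ \pi\in\operatorname{conv}\cC_{d_{t+1}}\},\qquad2\le t<r,\\
X^r&=\{(\rho_r\pi_0,\pi_0/2):\ 0\le\pi_0\le1\}.
\end{align*}
Coordinates are numbered from $1$ in $X^1$ and from $0$ in the other sets. The first stage has no further constraint. A node of stage $2\le t\le r$ with index $i$ has the single constraint
\[
x_0-u_i=0,
\]
so that $A^t=e_0^\top$, $B^t=e_i^\top$, $b^t=0$ and $K^t=\{0\}$. All costs vanish except at stage $r$, where a node with bit $\sigma$ has the cost
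\[
h^r(x,c^r)=\theta\gamma\,|2x_1-\sigma|.
\]
This function is affine on $X^r$. We take $c^t=l$ for $2\le t<r$ and $c^r=(l,\theta,\theta\sigma)$. Thus a sample shows the index and label of its node. A sample of stage $r$ also shows its flag and, if $\theta=1$, its bit. Stages after $r$ have $X^t=\{0\}$ and zero data.

\begin{lem}\label{lem:instance}
Every instance satisfies (A1) and (A2). Moreover, $\|A^t\|,\|B^t\|\le1$, strong duality holds, and there are optimal multipliers with $\E[\|y_*^t\|^{p_t}\,|\,\xi^{[t-1]}]\le1$. If $w$ is the word of the root, then $f^*=0$ and
\begin{equation}\label{eq:firststage}
f(x)\ge\frac{4\epsilon}{d_2}\sum_{i=1}^{d_2}\left|\frac{x_i}{\rho_2}-w_i\right|\qquad\forall x\in X^1.
\end{equation}
\end{lem}

\begin{proof}
The squared diameter of each decision set is at most $1/2$. For $2\le t\le r$ we have $u_i\in[0,\rho_t]$ on $X^{t-1}$, and $x_0$ takes every value in this interval on $X^t$. This proves (A1).

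Let $\mu_t\in[1/10,1]$ be the least fraction of ones among $w_1,\ldots,w_{d_t}$, over the words of $\cC_{d_t}$ with $w_0=1$. Put $\alpha_r=\beta\gamma$, and $\alpha_t=\mu_{t+1}\alpha_{t+1}$ for $2\le t<r$. We claim that a node with index $i$ and bit $\sigma$ has
\begin{equation}\label{eq:Vhard}
V^r(u)=\theta\gamma\,|u_i/\rho_r-\sigma|,\qquad V^t(u)=\alpha_t\,|u_i/\rho_t-\sigma|\quad(2\le t<r).
\end{equation}
The first formula is immediate. Suppose that the claim holds at stage $t+1$. A node of stage $t$ with word $w$ then minimizes $\alpha_{t+1}\phi(\pi)$, where
\[
\phi(\pi)=\frac1{d_{t+1}}\sum_{j=1}^{d_{t+1}}|\pi_j-w_j|.
\]
The function $\phi$ is affine on the unit cube. The feasible $\pi$ are exactly the mixtures of codewords that give total weight $|u_i/\rho_t-\sigma|$ to the words $w'$ with $w'_0\ne\sigma$. By linearity of the code, the minimum of $\phi$ over these words is $\mu_{t+1}$. Its minimum over the other words is $\phi(w)=0$. This proves \eqref{eq:Vhard}. Averaging at stage $2$ gives $f(x)=\alpha_2d_2^{-1}\sum_i|x_i/\rho_2-w_i|$. By \eqref{eq:scales}, $\alpha_2\ge10^{2-r}\beta\gamma=4\epsilon$.

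The optimal value of each stage is an affine function of the right-hand side $u_i$, over the whole range of $x_0$. Its slope is therefore an optimal multiplier, and there is no duality gap. By \eqref{eq:scales}, these multipliers satisfy $|y_*^r|\le\theta\beta^{-1/p_r}$ and $|y_*^t|\le1$ for $t<r$. Also $V^r\le\theta\beta^{-1/q_r}$ and $V^t\le1$ for $t<r$. The moment bounds follow from $\E\theta=\beta$.
\end{proof}

In these instances the multipliers are large even though $A^r$ has the singular value $1$. For $\theta=1$ and $0<u_i<\rho_r$, the unique multiplier is, in absolute value, $\sqrt{d_r}$ times the Lipschitz constant $2\gamma$ of the cost. Hence the estimate $\|y_*\|\le M_h/\sigma_{\min}(A)$ of \cite[Lemma 9]{LZ} does not hold if $M_h$ is read as a Lipschitz constant of the objective. The normal cone of the decision set also contributes to the multiplier.

\subsection{Basic tools: exposed nodes}

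Consider a completed run of a method. A node of stage $r$ is \emph{exposed} if some sample has shown its bit. A node of stage $2\le t<r$ is \emph{exposed} if its exposed children have at least $d_{t+1}/10$ distinct indices. Let $I$ be the set of indices of the exposed nodes of stage $2$.

\begin{prop}\label{prop:exposed}
Suppose that a method stops almost surely and finds an $\epsilon$-solution of every instance above. Then $\E|I|\ge d_2/2$, where the expectation is over the run and the random instance.
\end{prop}

\begin{proof}
First fix a deterministic set $S$ of nodes of stage $r$, regard these as the exposed nodes of that stage, and define exposure at earlier stages as above. We claim that, for an unexposed node, the conditional law of the bits of $S$ in its subtree, given its own bit, does not depend on that bit.

At stage $r$ there are no such bits. At a stage $2\le t<r$, condition on the word $w$ of the node. The subtrees of its children are then independent. By induction, the laws contributed by the unexposed children do not depend on $w$. The laws contributed by the exposed children depend on fewer than $d_{t+1}/10$ of the coordinates $w_1,\ldots,w_{d_{t+1}}$. By Lemma~\ref{lem:code}, the joint law of these coordinates does not depend on $w_0$. This proves the claim. At the root, the same factorization shows that the law of all bits of $S$, given the root word $w$, depends only on $w_I$.

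Now fix the internal randomness of the method, and consider a complete transcript of requests and answers. It determines $S$, the bits of $S$, the set $I$ and the output $\bar x$. Given the root word $w$, the probability of this transcript is a product of two factors. The first is the probability of the recorded indices, labels and flags, which does not depend on $w$. The second is the probability that the nodes of $S$ have the recorded bits, which depends only on $w_I$.

Hence, given the transcript, each $w_i$ with $i\notin I$ is uniform on $\{0,1\}$. For such $i$, the conditional mean of $|\bar x_i/\rho_2-w_i|$ is $1/2$. By \eqref{eq:firststage},
\[
\epsilon\ge\E f(\bar x)\ge2\epsilon\left(1-\E|I|/d_2\right),
\]
which gives the result.
\end{proof}

\subsection{Complexity analysis}

The lower bound follows by counting the samples needed to expose a node.

\begin{thm}\label{thm:lower}
Let $2\le r\le T$ and $12\cdot10^{r-1}\epsilon\le1$. Every method that finds an $\epsilon$-solution of all problems satisfying (A1) and (A2) draws, on some linear instance, an expected number of at least
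\[
\left(12\cdot10^{r-1}\epsilon\right)^{-2(r-1)-\kappa_r}
\]
samples of $\xi^r$. In particular, $\cN(\epsilon)=\Omega(\epsilon^{-a})$ as $\epsilon\to0$.
\end{thm}

\begin{proof}
Take $D=100$ and $Q=1$, so that $\eta=12\cdot10^{r-1}\epsilon$. Let $Z$ be the number of samples of $\xi^r$. Each flag is independent of the past, so the expected number of exposed nodes of stage $r$ is at most $\beta\,\E Z$. The subtree of an exposed node of stage $2$ contains at least $\prod_{t=3}^r(d_t/10)$ of them, and these subtrees are disjoint. Proposition~\ref{prop:exposed} and \eqref{eq:params} give
\[
\E Z\ge\frac{d_2}{2\beta}\prod_{t=3}^r\frac{d_t}{10}
\ge\frac{D^{r-1}}{2\cdot10^{r-2}}\,\eta^{-2(r-1)-\kappa_r}\ge\eta^{-2(r-1)-\kappa_r}.
\]
This is an average over the instances, so the bound holds for at least one of them.
\end{proof}

We add three remarks. Firstly, the instances have no first-stage conic constraint, so the theorem also covers the approximately feasible solutions allowed in \cite{LZ}. Secondly, every sample reveals the absolute value of the multiplier given in Lemma~\ref{lem:instance}, so knowing the sizes of the multipliers does not help. Thirdly, the recursive pattern, in which the bit of a node is learned only from many of its children, resembles recursive Fourier sampling \cite{BV97}. Here the distance of the code makes the bit visible in a convex value function.

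\section{A matching method for problems with heavy-tailed multipliers}\label{sec:upper}

This section shows that the exponent in Theorem~\ref{thm:lower} is attained. Nodes with a multiplier near $\lambda$ have probability at most about $\lambda^{-p}$, so it suffices to solve them to accuracy about $\epsilon\lambda^p$. Nodes with small multipliers must be solved accurately. However, they contribute little variance, so most of them can be discarded if the others are reweighted.

\subsection{The screened DSA algorithm}

Fix a history $\xi^{[t]}$ with $t\ge2$, and write $V=V^t(\cdot,\xi^{[t]})$ and $v=v^{t+1}(\cdot,\xi^{[t]})$. Let
\[
H(z,x):=\begin{cases}h^t(x,c^t),&z\in X^{t-1},\ x\in X^t,\ A^tx-b^t-B^tz\in K^t,\\+\infty,&\text{otherwise.}\end{cases}
\]
For $u\in X^{t-1}$ and $\lambda\ge1$, define
\begin{equation}\label{eq:trunc}
\psi(x):=\min_z\{H(z,x)+\lambda\|z-u\|\},\qquad
V_\lambda(u):=\min\Big\{\lambda,\ \inf_{z\in X^{t-1}}\{V(z)+\lambda\|z-u\|\}\Big\}.
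\end{equation}
The function $\psi$ is proper, closed and convex, and it is known once $\xi^t$ has been drawn. The inner infimum in \eqref{eq:trunc} equals $\inf_x\{\psi(x)+v(x)\}$. For $t=1$, we let $\psi$ be $h^1(\cdot,c^1)$ plus the indicator function of the feasible set.

The \emph{truncated value} $V_\lambda(u)$ is nondecreasing in $\lambda$. The subgradient inequality gives
\begin{equation}\label{eq:exact}
0\le V_\lambda(u)\le V(u),\qquad V_\lambda(u)=V(u)\ \text{ if }\ \lambda\ge\Lambda:=\max\{L^t(u,\xi^{[t]}),V(u)\}.
\end{equation}

\begin{defn}\label{def:cut}
A random pair $(U,G)$ is a $(\lambda,\delta)$-cut of $V$ at $u$ if $0\le U\le\lambda$, $\|G\|\le\lambda$, $\E|U-V_\lambda(u)|\le\delta$, and
\[
V(z)\ge V_\lambda(u)+\langle\E G,z-u\rangle-\delta\qquad\forall z\in X^{t-1}.
\]
\end{defn}

The algorithm consists of two procedures that call each other. The procedure $\CUT$ computes a $(\lambda,\delta)$-cut at a given node. The procedure $\SCREEN$ draws a node and chooses $\lambda$ and $\delta$ for it. When $\SCREEN$ draws $\xi^t$ with tolerance $\zeta\in(0,1)$, it uses the parameters
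\begin{equation}\label{eq:levels}
\begin{gathered}
m=\lceil\omega_t\log_2(1/\zeta)\rceil,\qquad M_t(\zeta)^2=6\cdot2^{ms_t},\\
\lambda_j=2^{j/p_t},\qquad\delta_j=2^j\zeta,\qquad P_j=2^{-(m-j)s_t},\qquad j=0,\ldots,m.
\end{gathered}
\end{equation}
The \emph{screened DSA algorithm} is the call of $\CUT$ at the first stage with $\delta=\epsilon<1$. The arguments $u$ and $\lambda$ are not used in that call. Every call draws fresh samples.

\begin{algorithm}[H]
\caption{$\CUT(\xi^{[t]},u,\lambda,\delta)$}
\begin{algorithmic}
\If{$t=T$ or $\delta\ge1$}
\State Set $\bar\Gamma=0$ and $F=\min_x\psi(x)$.
\Else
\State Set $\zeta=\delta/1600$, $M=M_{t+1}(\zeta)$, $N=\lceil16M^2/\delta^2\rceil$ and $\tau=M\sqrt N$. Choose $x_0\in X^t$.
\For{$k=1,\ldots,N$}
\State $x_k=\argmin_x\{k\psi(x)+\sum_{i<k}\langle\Gamma_i,x\rangle+\frac\tau2\|x-x_0\|^2\}$.
\State $(W_k,\Gamma_k)=\SCREEN(\xi^{[t]},x_k,\zeta)$.
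\EndFor
\State Set $\bar\Gamma=\frac1N\sum_k\Gamma_k$ and $F=\frac1N\sum_k[\psi(x_k)+W_k]$.
\EndIf
\State If $t=1$, \textbf{return} $\bar x=\frac1N\sum_kx_k$.
\State Let $U$ be the projection of $F$ onto $[0,\lambda]$.
\State Let $G$ maximize $\min_{z,x}\{H(z,x)+\langle\bar\Gamma,x\rangle+\langle g,u-z\rangle\}$ over $\|g\|\le\lambda$.
\State \textbf{return} $(U,G)$.
\end{algorithmic}
\end{algorithm}

For $1\le j\le m$, \emph{test $j$} checks whether lowering the truncation level from $\lambda_j$ to $\lambda_{j-1}$ loses much value. One \emph{trial} computes
\[
(U,G)=\CUT(\xi^{[t]},u,\lambda_j,\delta_j),\qquad(U',G')=\CUT(\xi^{[t]},u,\lambda_{j-1},\delta_j).
\]
The trial is \emph{high} if $U-U'>32\delta_j$, and \emph{low} otherwise. The test performs at most $2j$ independent trials. It is aborted as soon as the low trials outnumber the high ones. It \emph{fires} if it completes all $2j$ trials without being aborted.

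\begin{algorithm}[H]
\caption{$\SCREEN(\xi^{[t-1]},u,\zeta)$}
\begin{algorithmic}
\State Draw $\xi^t$ conditionally on $\xi^{[t-1]}$.
\State Independently draw $R\in\{0,\ldots,m\}$ with $\Prob(R\le j)=P_j$.
\For{$j=m,m-1,\ldots,R$}
\If{$j=0$ or test $j$ fires}
\State Compute a new pair $(U,G)=\CUT(\xi^{[t]},u,\lambda_j,\delta_j)$ and \textbf{return} $(U,G)/P_j$.
\EndIf
\EndFor
\State \textbf{return} $(0,0)$.
\end{algorithmic}
\end{algorithm}

Several ingredients come from earlier work. The recursion through stochastic approximate subgradients is that of DSA \cite{LZ}. Lipschitz regularization by a penalized copy of the incoming decision was used by Zhang and Sun \cite{ZS22}. The update of $x_k$ is regularized dual averaging \cite{Nes09,Xiao10}, and averaged linear models give lower bounds in \cite{LNS12}. Reweighting by a random level follows Rhee and Glynn \cite{RG15}. Comparing estimates across levels is in the spirit of Lepskii \cite{Lep90}, and node-dependent inner effort appears in nested simulation \cite{BDM11,GH19}. What is specific to our setting is the pairing of \emph{larger} truncation levels with \emph{lower} accuracy in \eqref{eq:levels}.

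\subsection{Basic tools: truncated cuts and screening}

We call $\SCREEN$ \emph{valid at stage $t$} if, for all $\xi^{[t-1]}$, $u\in X^{t-1}$ and $\zeta\in(0,1)$, its output $(W,\Gamma)$ satisfies
\begin{equation}\label{eq:valid}
\begin{gathered}
|\E W-v^t(u,\xi^{[t-1]})|\le400\zeta,\qquad\E\Gamma\in\partial_{400\zeta}v^t(u,\xi^{[t-1]}),\\
\max\{\E W^2,\E\|\Gamma\|^2\}\le M_t(\zeta)^2.
\end{gathered}
\end{equation}
The next two propositions form a backward induction on $t$. Assumptions (A1) and (A2) are in force throughout.

\begin{prop}\label{prop:cut}
Suppose that $t=T$, or that $\SCREEN$ is valid at stage $t+1$. If $t\ge2$, then $\CUT$ returns a $(\lambda,\delta)$-cut of $V$ at $u$. If $t=1$ and $\delta<1$, it returns a $\delta$-solution.
\end{prop}

\begin{proof}
Put $F_*=\inf_x\{\psi(x)+v(x)\}$. For $t\ge2$, the projection of $F_*$ onto $[0,\lambda]$ is $V_\lambda(u)$. The function $H$ is continuous on its compact convex domain. By the minimax theorem, $G$ exists and
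\begin{equation}\label{eq:minimax}
\min_{x'}\{\psi(x')+\langle\bar\Gamma,x'\rangle\}\le H(z,x)+\langle\bar\Gamma,x\rangle+\langle G,u-z\rangle\qquad\forall z,x.
\end{equation}

Suppose first that $t=T$ or $\delta\ge1$. Then $0\le v\le\delta$, so $F\le F_*\le F+\delta$. By \eqref{eq:minimax} and $v\ge0$, we also have $V(z)\ge F+\langle G,z-u\rangle$. These two facts give all requirements of Definition~\ref{def:cut}.

In the remaining case, set $\Phi_0=0$ and
\[
\Phi_k=\min_x\Big\{k\psi(x)+\sum_{i\le k}\langle\Gamma_i,x\rangle+\frac\tau2\|x-x_0\|^2\Big\}.
\]
The objective that defines $x_k$ is $\tau$-strongly convex, and its value at $x_k$ is at least $\Phi_{k-1}+\psi(x_k)$. Therefore
\begin{align*}
\Phi_k&\ge\Phi_{k-1}+\psi(x_k)+\min_x\Big\{\langle\Gamma_k,x\rangle+\frac\tau2\|x-x_k\|^2\Big\}\\
&=\Phi_{k-1}+\psi(x_k)+\langle\Gamma_k,x_k\rangle-\frac{\|\Gamma_k\|^2}{2\tau}.
\end{align*}
Summing over $k$ and using the bound on the diameter of $X^t$, we obtain
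\begin{equation}\label{eq:regret}
\frac1N\sum_{k=1}^N[\psi(x_k)+\langle\Gamma_k,x_k\rangle]\le\min_x\{\psi(x)+\langle\bar\Gamma,x\rangle\}+\frac\tau{2N}+\frac1{2\tau N}\sum_{k=1}^N\|\Gamma_k\|^2.
\end{equation}
The sum of the last two terms has expectation at most $M/\sqrt N\le\delta/4$. The point $x_k$ is determined before the $k$-th call of $\SCREEN$, and $400\zeta=\delta/4$. So \eqref{eq:valid} implies, for every fixed $x\in X^t$,
\begin{equation}\label{eq:subgrad}
\E\langle\Gamma_k,x-x_k\rangle\le v(x)-\E v(x_k)+\delta/4.
\end{equation}
Let $\bar F=\frac1N\sum_k[\psi(x_k)+v(x_k)]$. From \eqref{eq:regret} and \eqref{eq:subgrad},
\begin{equation}\label{eq:Fbar}
\bar F\ge F_*,\qquad\E\bar F\le F_*+\delta/2.
\end{equation}
For $t=1$, the point $\bar x$ is feasible and $f(\bar x)\le\bar F$, which proves the claim.

For $t\ge2$, insert \eqref{eq:minimax} into \eqref{eq:regret} with $(z,x)$ fixed, take expectations, and use \eqref{eq:subgrad}. This yields
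\[
V_\lambda(u)\le\E\bar F\le H(z,x)+v(x)+\langle\E G,u-z\rangle+\delta/2.
\]
Taking the infimum over $x$ gives the inequality in Definition~\ref{def:cut}.

Finally, $F-\bar F=\frac1N\sum_k[W_k-v(x_k)]$. Each summand is a martingale difference with variance at most $M^2$, plus a term of absolute value at most $\delta/4$. Hence $\E|F-\bar F|\le M/\sqrt N+\delta/4\le\delta/2$. Together with \eqref{eq:Fbar}, this gives $\E|F-F_*|\le\delta$. Projection onto $[0,\lambda]$ is nonexpansive, so $\E|U-V_\lambda(u)|\le\delta$.
\end{proof}

Before analyzing $\SCREEN$, we record the properties of a single test.

\begin{lem}\label{lem:test}
Fix $\xi^{[t]}$ and $u$, and suppose that every call $\CUT(\xi^{[t]},u,\lambda,\delta)$ returns a $(\lambda,\delta)$-cut. Put $\Delta_j=V_{\lambda_j}(u)-V_{\lambda_{j-1}}(u)\ge0$.
\begin{description}
\item[a)] If $\Delta_j=0$, then test $j$ fires with probability at most $4^{-j}$, and its expected number of trials is at most $8/7$.
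\item[b)] In all cases, $\Delta_j\,\Prob(\text{test $j$ does not fire})\le36\delta_j$.
\end{description}
\end{lem}

\begin{proof}
Every trial satisfies $\E|U-U'-\Delta_j|\le2\delta_j$. The number of high trials minus the number of low trials is a random walk started at $0$, and the test is aborted when this walk reaches $-1$.

If $\Delta_j=0$, then by Markov's inequality a trial is high with probability at most $1/16$. Firing requires at least $j$ high trials among $2j$, which has probability at most $\binom{2j}j16^{-j}\le4^{-j}$. The drift of the walk is at most $-7/8$, so its expected time to reach $-1$ is at most $8/7$. This proves a).

Part b) is trivial if $\Delta_j\le36\delta_j$. Otherwise a trial is low with probability
\[
\varrho\le\frac{2\delta_j}{\Delta_j-32\delta_j}\le\frac{18\delta_j}{\Delta_j}<\frac12.
\]
The probability that the walk ever reaches $-1$ is then $\varrho/(1-\varrho)\le36\delta_j/\Delta_j$.
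\end{proof}

Let $S_t(\delta)$ be the supremum, over all histories, $u$ and $\lambda$, of the expected number of samples drawn during a call of $\CUT$ at stage $t$ with accuracy $\delta$. Thus $S_t(\delta)=0$ if $t=T$ or $\delta\ge1$.

\begin{prop}\label{prop:screen}
Let $t\ge2$, and suppose that every call $\CUT(\xi^{[t]},u,\lambda,\delta)$ returns a $(\lambda,\delta)$-cut. Then $\SCREEN$ is valid at stage $t$. The expected number of samples drawn during one call is at most
\begin{equation}\label{eq:screencost}
1+15\sum_{j=0}^mP_jS_t(\delta_j).
\end{equation}
\end{prop}

\begin{proof}
All expectations are conditional on $\xi^{[t-1]}$. We drop the subscript $t$ from $p_t$, $q_t$, $s_t$ and $\omega_t$. Since $p\le q$, assumption (A2) gives $\E\Lambda^p\le2$, with $\Lambda$ as in \eqref{eq:exact}. Let $j_*$ be the least $j\in\{0,\ldots,m\}$ with $\lambda_j\ge\Lambda$, and let $j_*=m$ if there is none. If $j_*\ge1$, then $2^{j_*-1}<\Lambda^p$. Hence
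\begin{equation}\label{eq:jstar}
\E2^{j_*}\le5,\qquad\Delta_j=0\quad\text{for }j_*<j\le m.
\end{equation}

For the analysis, imagine that all tests are performed, whatever the value of $R$. Let $J$ be the largest index of a test that fires, and let $J=0$ if none does. Let $(U,G)$ be a new cut computed at level $J$. Then $R$ is independent of $(\xi^t,J,U,G)$, and the output has the same law as
\begin{equation}\label{eq:output}
(W,\Gamma)=\frac{\mathbf 1\{R\le J\}}{P_J}\,(U,G).
\end{equation}
In particular, $\E(W,\Gamma)=\E(U,G)$.

We first bound the second moments. By Lemma~\ref{lem:test}.a) and \eqref{eq:jstar},
\begin{equation}\label{eq:J}
\E2^J\le\E2^{j_*}+\sum_{j\ge1}2^j4^{-j}\le6.
\end{equation}
Since $2/p-s=1$, we have $\lambda_j^2/P_j=2^{ms}2^j$. By \eqref{eq:output}, both $\E W^2$ and $\E\|\Gamma\|^2$ are at most $\E[\lambda_J^2/P_J]\le6\cdot2^{ms}$.

We next bound the bias. Put $Y=\delta_J+V(u)-V_{\lambda_J}(u)$. The final cut uses new samples, so Definition~\ref{def:cut} applies conditionally on $(\xi^t,J)$. For every $z\in X^{t-1}$ it gives
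\[
\big|\E[U\,|\,\xi^t,J]-V(u)\big|\le Y,\qquad V(z)\ge V(u)+\langle\E[G\,|\,\xi^t,J],z-u\rangle-Y.
\]
It therefore suffices to show that $\E Y\le400\zeta$. No test with index above $J$ fires, so
\[
Y\le\delta_J+\big[V(u)-V_{\lambda_m}(u)\big]+\sum_{j=1}^{j_*}\Delta_j\mathbf 1\{\text{test $j$ does not fire}\}.
\]
The first term has expectation at most $6\zeta$ by \eqref{eq:J}. By \eqref{eq:exact}, the second is at most $V(u)\mathbf 1\{\Lambda>\lambda_m\}$. H\"older's inequality and (A2) bound its expectation by
\[
\Prob(\Lambda>\lambda_m)^{1/\omega}\le(2\cdot2^{-m})^{1/\omega}\le2\zeta.
\]
Given $\xi^t$, the third term has expectation at most $36\sum_{j=1}^{j_*}\delta_j\le72\zeta2^{j_*}$, by Lemma~\ref{lem:test}.b). Using \eqref{eq:jstar}, we obtain $\E Y\le368\zeta$. This proves \eqref{eq:valid}.

It remains to count the samples. By Lemma~\ref{lem:test}.a) and \eqref{eq:jstar}, the expected number of trials in test $j$ is at most
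\[
\tfrac87+2j\,\Prob(j_*\ge j)\le\tfrac87+10j\,2^{-j}<7.
\]
Each trial makes two calls of accuracy $\delta_j$, and whether a trial is performed is decided before it starts. Including a possible final cut, level $j$ therefore uses at most $15S_t(\delta_j)$ samples in expectation. In the actual procedure this level is reached only on the independent event $\{R\le j\}$. Adding the sample $\xi^t$ gives \eqref{eq:screencost}.
\end{proof}

\subsection{Convergence analysis for screened DSA}

Combining the two propositions gives the main result.

\begin{thm}\label{thm:main}
Assume (A1) and (A2), and let $k$ be the number of stages that attain the maximum defining $a$ in \eqref{eq:exps}. For $0<\epsilon<1$, screened DSA with exact single-stage solves finds an $\epsilon$-solution using $\cO(\epsilon^{-a}\log^{k-1}(2/\epsilon))$ samples in expectation. Consequently, as $\epsilon\to0$,
\[
\cN(\epsilon)=\Omega(\epsilon^{-a})\qquad\text{and}\qquad\cN(\epsilon)=\cO\big(\epsilon^{-a}\log^{k-1}(2/\epsilon)\big).
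\]
\end{thm}

\begin{proof}
Correctness follows by applying Propositions~\ref{prop:cut} and~\ref{prop:screen} alternately, starting from $t=T$.

Consider a call of $\CUT$ at stage $t-1$ with accuracy $\delta<1$. It calls $\SCREEN$ at most $97\cdot2^{ms_t}\delta^{-2}$ times, with $\zeta=\delta/1600$. By \eqref{eq:screencost},
\[
S_{t-1}(\delta)\le97\,\delta^{-2}\Big[2^{ms_t}+15\sum_{j:\,\delta_j<1}2^{js_t}S_t(\delta_j)\Big].
\]
Since $2^{ms_t}\le2^{s_t}\zeta^{-\kappa_t}$ and $2^{js_t}\le(\delta_j/\zeta)^{\kappa_t}$, it follows that
\begin{equation}\label{eq:recursion}
S_{t-1}(\delta)\le\cO(\delta^{-2-\kappa_t})\Big[1+\sum_{j:\,\delta_j<1}\delta_j^{\kappa_t}S_t(\delta_j)\Big].
\end{equation}

For $t<T$, let $a_t=\max_{t<r\le T}\{2(r-t)+\kappa_r\}$, and let $k_t$ be the number of maximizers. We claim that $S_t(\delta)=\cO(\delta^{-a_t}\log^{k_t-1}(2/\delta))$ for $\delta<1$. For $t=T-1$, this follows from \eqref{eq:recursion} and $S_T=0$.

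Suppose that the claim holds for some $t\ge2$, and note that $a_{t-1}=2+\max\{a_t,\kappa_t\}$. The $\delta_j$ in \eqref{eq:recursion} form a geometric sequence in $[\delta/1600,1)$. There are three cases.
\begin{itemize}
\item If $a_t>\kappa_t$, the bracket is $\cO(\delta^{\kappa_t-a_t}\log^{k_t-1}(2/\delta))$, and $k_{t-1}=k_t$.
\item If $a_t<\kappa_t$, the bracket is $\cO(1)$, and $k_{t-1}=1$.
\item If $a_t=\kappa_t$, the bracket is $\cO(\log^{k_t}(2/\delta))$, and $k_{t-1}=k_t+1$.
\end{itemize}
In each case the claim holds for $t-1$. Since $a_1=a$ and $k_1=k$, the upper bound follows. The lower bound is Theorem~\ref{thm:lower}.
\end{proof}

\begin{cor}\label{cor:cases}
Under (A1) and (A2), the following hold as $\epsilon\to0$.
\begin{description}
\item[a)] If $p_t=q_t=p\in(1,2]$ for all $t$, then $\cN(\epsilon)=\Theta(\epsilon^{-2(T-2)-p/(p-1)})$.
\item[b)] If $p_t=p\in(0,2]$ and $q_t=\infty$ for all $t$, then $\cN(\epsilon)=\Theta(\epsilon^{-2(T-2)-1-2/p})$.
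\item[c)] Let $T=3$, $q_2=q_3=\infty$ and $p_3=2$. Then $\cN(\epsilon)=\Theta(\epsilon^{-4})$ if $p_2>2/3$, and $\cN(\epsilon)=\Theta(\epsilon^{-1-2/p_2})$ if $p_2<2/3$.
\end{description}
\end{cor}

\begin{proof}
In a) every $\kappa_t$ equals $(2-p)/(p-1)$, and in b) every $\kappa_t$ equals $2/p-1$. In both cases $T$ is the only maximizer. In c) we have $a=\max\{1+2/p_2,4\}$.
\end{proof}

Screened DSA uses the orders and bounds in (A2), but it is never told the multiplier of a node. Theorem~\ref{thm:lower} holds even when the sizes of the multipliers are observed. Estimating them during the run therefore costs only a constant factor in samples when $k=1$. Like DSA, the method traverses its tree once, depth first. Apart from the data on the current path and the workspace of the single-stage solver, it stores a constant number of vectors per stage.

\section{Methods based on uniform scenario trees}\label{sec:uniform}

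We now show that unequal branching is necessary for the rates above. A uniform tree with branching numbers $N_2,\ldots,N_T$ contains $N_t$ conditional samples of $\xi^t$ for each of its nodes of stage $t-1$. SAA uses such trees, and so does DSA with deterministic loop lengths.

Let $\cN_{\rm u}(\epsilon)$ be the least product $N_2\cdots N_T$ for which some method, given that tree, finds an $\epsilon$-solution of every problem satisfying (A1) and (A2). The branching numbers thus depend only on $\epsilon$ and the problem class.

\begin{thm}\label{thm:uniform}
Let $a_{\rm u}=2(T-1)+\sum_{t=2}^T\kappa_t$. As $\epsilon\to0$,
\[
\cN_{\rm u}(\epsilon)=\Omega\Big(\big(\epsilon\sqrt{\log(1/\epsilon)}\big)^{-a_{\rm u}}\Big)\qquad\text{and}\qquad\cN_{\rm u}(\epsilon)=\cO(\epsilon^{-a_{\rm u}}).
\]
\end{thm}

\begin{proof}
For the upper bound, we run screened DSA inside a uniform tree. The root needs $\cO(\epsilon^{-2-\kappa_2})$ children. A node of stage $2\le t<T$ is drawn by a call of $\SCREEN$ with $\zeta\ge\epsilon/1600^{t-1}$. At that node, $\CUT$ is called at most $4j+1$ times with accuracy $2^j\zeta$. The number of its children is therefore always at most
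\[
\sum_{j\ge0}(4j+1)\,\cO\big((2^j\zeta)^{-2-\kappa_{t+1}}\big)=\cO(\epsilon^{-2-\kappa_{t+1}}).
\]
The product of these bounds is $\cO(\epsilon^{-a_{\rm u}})$.

For the lower bound, consider a successful method and put $N=N_2\cdots N_T$. We may assume that $N\le\epsilon^{-a_{\rm u}}$. Fix $r\in\{2,\ldots,T\}$, and use the instances of Section~\ref{sec:instances} with
\[
D=\max\{100,\ 10\ln(8N)\}=\cO(\log(1/\epsilon)),\qquad Q=2(TN)^2.
\]
Condition \eqref{eq:eta} holds for small $\epsilon$. We claim that
\begin{equation}\label{eq:branch}
N_r\ge\frac{d_r}{100\beta}.
\end{equation}
For $r=2$, this follows from Proposition~\ref{prop:exposed}, because $\E|I|\le\beta N_2$.

Let $r\ge3$, and suppose that \eqref{eq:branch} fails. The tree contains at most $TN$ samples, so all their labels are distinct with probability at least $3/4$. In that event no node of the hidden tree is sampled twice. For each sample of stage $r-1$, the number of its children with $\theta=1$ is binomial with mean below $d_r/100$. The probability that this number reaches $\ell=\lceil d_r/10\rceil$ is at most
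\[
\binom{N_r}{\ell}\beta^\ell\le(e/10)^\ell\le\exp(-D/10)\le\frac1{8N}.
\]
There are at most $N$ samples of stage $r-1$. Hence, with probability at least $5/8$, no node of stage $r-1$ is exposed, and then $I=\emptyset$. This gives $\E|I|\le3d_2/8$, which contradicts Proposition~\ref{prop:exposed} and proves \eqref{eq:branch}.

By \eqref{eq:params} and $D\ge100$, inequality \eqref{eq:branch} implies $N_r\ge(12\cdot10^{r-2}\sqrt D\,\epsilon)^{-2-\kappa_r}$. Multiplying over $r$ completes the proof.
\end{proof}

We have $a_{\rm u}>a$ exactly when $p_t<2$ for some $2\le t<T$. In that case, every method based on a uniform tree loses a positive power of $1/\epsilon$ against screened DSA in the worst case, however it processes its samples.

\section{Conclusion}\label{sec:concl}

For fixed $T$ and under (A1) and (A2), the optimal dimension-free exponent for \eqref{eq:prob} is $\max_t\{2(t-1)+\kappa_t\}$. The exponent $2(T-1)$ of DSA is thus attainable exactly when $\kappa_t\le2(T-t)$ for every $t$. The last stage needs a second moment, and each earlier stage tolerates heavier tails than the next. On uniform trees the penalties $\kappa_t$ add up.

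These results concern the number of samples. Screened DSA solves a convex single-stage problem at each step, whereas DSA takes one primal-dual step, and we have not bounded the arithmetic work. The polytopes in the lower bound may have exponentially many vertices. Our constants deteriorate quickly with $T$, and logarithmic gaps remain in Theorem~\ref{thm:main} when $k>1$ and in Theorem~\ref{thm:uniform}. We also leave open the cases of strongly convex costs and of moment bounds that hold only on average over the history.

\end{document}
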